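# Arbitrary Selection Regions in the Infinite-Horizon Sequential Hypothesis Test with Usage-Constrained Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Li, Wang and Liu showed that the usage-constrained sequential test of two hypotheses is solved by a probability ratio test that selects each sensor from the current log-likelihood ratio (LLR). We study how much more can be said about the selection rule. For the infinite horizon, we prove an exact converse. Every finite cover of a compact interval by closed sets is the family of optimal selection regions of some network, whose sensors can be smooth and arbitrarily close to Gaussian. We then show that, under usage constraints, arbitrary rules arise from a single fixed network. For a Baire-generic network, every measurable partition of the rescaled positive LLR range is a weak limit of optimal usage patterns, along a suitable sequence of error levels $\alpha\to0$ and budgets. Among networks with finite LLR moments of order $r\in[1,2)$, generically, rules with a bounded number of intervals lose $(\log(1/\alpha))^{2-r-o(1)}$ samples or more along some such sequence. In contrast, the finite-horizon problem has no unrestricted converse: a strict preference between two sensors cannot reverse on the whole continuation interval in one time step.

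**Index Terms:** Sequential hypothesis test, online sensor selection, sensor usages, converse theorem, Baire category.

## I. Introduction

A fusion center tests between two hypotheses by sampling one of $K$ sensors at a time. Li, Li, Wang and Liu [1] minimized its expected sample size under constraints on the error probabilities and the expected sensor usages. Given suitable Lagrange multipliers, their solution is a sequential probability ratio test (SPRT) [2] together with a selection function of the LLR. This function varies with time under a finite horizon and is stationary under an infinite horizon. They also argued informally, from concavity, that it consists of finitely many intervals and is therefore easy to store. This raises the question of whether their structural theorems can be strengthened.

The asymptotic theory suggests that they can. Chernoff [3] showed that it is first-order optimal to use the most informative experiment for the currently likelier hypothesis. Refinements and extensions appear in [4]–[6]. Recently, [7] proved asymptotic optimality of a rule that chooses between two sources by the sign of the LLR, and [8] determined the optimal error exponents under expected budgets. These works construct good rules, but they do not determine which rules can be exactly optimal.

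On the negative side, Bradt and Karlin [9] found optimal designs for dichotomous experiments to be very complicated. Rieder and Wentges [10] disproved the "onion-skins" conjecture on the shape of the optimal group-size rule. These are the closest results known to us, and neither characterizes the possible rules. Our first construction fixes the value function and then designs the model around it. We borrow that idea from inverse optimal control, in particular from the indeterminacy theorem of Boldrin and Montrucchio [11]. They design a reward function, whereas here the costs are constants and only the sensor distributions can be varied.

Our contributions are as follows.

- We characterize the infinite-horizon selection regions completely. They are closed and cover the continuation interval, and there is no other restriction (Theorem 2).
- We show that, under usage constraints, one generic network exhibits every selection pattern on the positive LLR range as the errors vanish (Theorem 3). This holds even among networks with smooth densities and all moments finite.
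- We bound the loss of rules with $m$ intervals. At fixed thresholds the worst-case excess Bayes risk has order $m^{-2}$ (Proposition 1). For generic heavy-tailed networks the excess sample size is unbounded (Corollary 1).
- We prove a restriction that links consecutive finite-horizon selection functions for all sensors and multipliers (Theorem 1).

Section II sets up the problem. Section III proves the three theorems, Section IV treats rules with few intervals, and Section V concludes.

## II. Problem Formulation

Sensor $\ell\in\{1,\dots,K\}$ has mutually absolutely continuous densities $f_0^\ell,f_1^\ell$ under $\mathcal H_0,\mathcal H_1$. Samples are independent given the hypothesis and the selections. The priors $\pi_0,\pi_1>0$ are fixed. A procedure, possibly randomized, consists of selections $\delta_t$, a stopping time $\mathsf T$ with finite mean, and a decision $\hat H$. The problem of [1] is

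$$
\min\ \mathbb E\mathsf T\quad\text{s.t.}\quad \mathbb P_0(\hat H=1)\le\alpha,\quad \mathbb P_1(\hat H=0)\le\beta,\quad \mathbb E\sum_{t=1}^{\mathsf T}\mathbf 1_{\{\delta_t=\ell\}}\le T^\ell\ \ (\ell\in\Omega).\tag{P1}
$$

Take multipliers $\mu_0,\mu_1>0$ and prices $c_\ell=1+\lambda_\ell$, where $\lambda_\ell\ge0$ and $\lambda_\ell=0$ for $\ell\notin\Omega$. The associated Bayes risk is

$$
\mathcal R=\mathbb E\sum_{t=1}^{\mathsf T}c_{\delta_t}+\mu_0\pi_0\mathbb P_0(\hat H=1)+\mu_1\pi_1\mathbb P_1(\hat H=0).
$$

Let $x_t$ be the log posterior odds, that is, the cumulative LLR plus $x_0=\log(\pi_1/\pi_0)$. Write

$$
p(x)=\frac1{1+e^{-x}},\qquad \phi=\min\{\mu_1p,\ \mu_0(1-p)\},\qquad x_c=\log\frac{\mu_0}{\mu_1},
$$

and let $P_\ell$ be the transition operator of $x_t$ under sensor $\ell$.

We use the following standard facts [1], [12]. The minimal risk $V$, as a function of the initial state, satisfies

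$$
V=\min\{\phi,\ \min_\ell Q_\ell\},\qquad Q_\ell=c_\ell+P_\ell V.\tag{1}
$$

Both $V$ and $Q_\ell$ are concave in $p$, and $Q_\ell\to c_\ell$ as $|x|\to\infty$. Unless $V\equiv\phi$, the continuation set $\{V<\phi\}$ is an interval $(a,b)$ containing $x_c$, and every $Q_\ell$ exceeds $\phi$ outside $[a,b]$. Taking a minimizing action in (1) at each step is Bayes.

Define the *slack* $g_\ell=Q_\ell-V\ge0$ and the *selection region* $Z_\ell=\{g_\ell=0\}$. By continuity, the $Z_\ell$ are closed sets with union $[a,b]$.

For bounded measurable $v$, optional stopping gives

$$
\mathcal R\ \ge\ v(x_0)+\mathbb E\Big[\sum_{t<\mathsf T}\big(c_{\delta_{t+1}}+P_{\delta_{t+1}}v-v\big)(x_t)+(\phi-v)(x_{\mathsf T})\Big],\tag{2}
$$

with equality if the terminal decision is Bayes. The same holds for Lipschitz $v$ when the LLR increments are bounded.

Given a Bayes procedure with stopping time $\mathsf T^\star$, its *matched specification* sets $\alpha,\beta,T^\ell$ equal to its own errors and usages. Every procedure feasible for that specification satisfies

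$$
\mathbb E\mathsf T-\mathbb E\mathsf T^\star\ \ge\ \mathcal R-V(x_0)\ \ge\ 0.\tag{3}
$$

This is the argument of [1, Theorem 3].

Finally, a sample may be replaced by its LLR $z$, so that $f_1=ke^{z/2}$ and $f_0=ke^{-z/2}$. We call $k$ the *kernel* of the sensor. Every $k\ge0$ with $\int ke^{\pm z/2}dz=1$ defines a sensor, and a general sensor has a measure in place of $k(z)dz$. With $h(x)=\cosh(x/2)$,

$$
Pv(x)=\int\big[p(x)f_1(z)+(1-p(x))f_0(z)\big]v(x+z)\,dz=\frac1{h(x)}\int k(z)\,(hv)(x+z)\,dz.\tag{4}
$$

Let $\mathcal L=d^2/dx^2-1/4$. Direct differentiation gives $\mathcal L(hv)=h\,(p')^2\,d^2v/dp^2$. Suppose that $v$ is concave in $p$ and equals $\phi$ outside a compact interval containing $x_c$. Then $-\mathcal L(hv)$ is a finite nonnegative measure on that interval, with an atom at each kink of $v$.

## III. Limits on the Structure of the Optimal Selection Strategy

### A. The Finite-Horizon Bayes Problem

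Let $V_n$ be the minimal risk when at most $n$ samples remain, with $V_0=\phi$. Let $I_n=[a_n,b_n]$ be the closure of $\{V_n<\phi\}$, assumed nonempty for $n\ge1$, and put $I_0=\{x_c\}$. These intervals are nested and increase with $n$ [1]. For two sensors $i$ and $j$, define

$$
\Delta_n=(c_i+P_iV_{n-1})-(c_j+P_jV_{n-1}).
$$

With $n$ samples remaining, $i$ is strictly better than $j$ exactly where $\Delta_n<0$.

**Theorem 1.** *For all sensors and multipliers and every $n\ge1$, the ranges of $\Delta_n$ and $\Delta_{n+1}$ over $I_n$ intersect. In particular, if $i$ is strictly better than $j$ throughout $I_n$ at one of these two stages, then it is strictly better somewhere in $I_n$ at the other.*

*Proof.* We have $h\phi(x)=se^{-|x-x_c|/2}$ with $s=\sqrt{\mu_0\mu_1}/2$. Let $\sigma_n=-\mathcal L(hV_n)$, a measure on $I_n$. The distribution $-\mathcal Le^{-|x|/2}$ is the unit mass at zero, and no nonzero solution of $\mathcal Lu=0$ vanishes at both infinities. Hence

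$$
hV_n(x)=\int e^{-|x-y|/2}\sigma_n(dy).
$$

Comparing with $h\phi$ on either side of $I_n$ gives $\int e^{\pm(y-x_c)/2}\sigma_n(dy)=s$. Therefore the positive operator

$$
M_nv(x)=\frac1{s\,h(x)}\int (hv)(x+x_c-y)\,\sigma_n(dy)
$$

satisfies $M_n1=1$ and $M_n\phi=V_n$.

By (4), all the $M_n$ and $P_\ell$ are convolutions conjugated by $h$, so they commute. Thus $\Delta_n=M_{n-1}\Delta_1$, and

$$
M_{n-1}\Delta_{n+1}=M_n\Delta_n.
$$

Evaluate this identity at $x=a_n+b_n-x_c$. The right side is an average of $\Delta_n$ over $a_n+b_n-I_n=I_n$. The left side is an average of $\Delta_{n+1}$ over $a_n+b_n-I_{n-1}\subset I_n$. Both functions are continuous, so both take this common value on $I_n$. ∎

For example, suppose that at each stage a single sensor is uniquely optimal on the whole closed continuation interval. Then it is the same sensor at every stage. So not every sequence of selection functions permitted by [1, Theorem 1] can be strictly optimal.

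### B. The Infinite-Horizon Bayes Problem

The stationary problem has no such restriction. The reason is that $V$ has a kink at the stopping threshold, which allows a deconvolution.

**Lemma 1.** *Let $V$ have continuation interval $(a,b)\ne\emptyset$, and put $J=[a-1,b+1]$. There is a linear map $\zeta\mapsto\nu_\zeta$ from $C^\infty(\mathbb R)$ to smooth functions supported in a fixed compact set, such that*

$$
\int\nu_\zeta(z)e^{\pm z/2}dz=0,\qquad \frac1{h(x)}\int\nu_\zeta(z)(hV)(x+z)\,dz=\zeta(x)\quad(x\in J),
$$

*and $\sup|\nu_\zeta|\le C\|\zeta\|_{C^2[a-2,b+2]}$.*

*Proof.* The function $\min_\ell Q_\ell-\mu_0(1-p)$ is concave in $p$, zero at $p(b)$, and positive at $p=1$. Its left derivative at $p(b)$ is therefore positive, so $V$ has a kink at $b$. Hence $\sigma=-\mathcal L(hV)$ has an atom of mass $s>0$ at $b$. Let $\sigma'$ be its restriction to $[a,b)$.

Let $f$ be $h\zeta$ times a fixed smooth cutoff that equals one on $J$ and is supported in $[a-2,b+2]$. Consider the equation

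$$
s\,u(x)+\int u(x+b-y)\,\sigma'(dy)=f(x).\tag{5}
$$

By dominated convergence, there is $\gamma>0$ with $\int e^{-\gamma(b-y)}\sigma'(dy)\le s/2$. In the norm $\|u\|_\gamma=\sup_xe^{\gamma x}|u(x)|$, the integral operator in (5) then has norm at most $s/2$. It also commutes with differentiation. Its Neumann series gives a smooth solution with $\|u^{(j)}\|_\gamma\le(2/s)\|f^{(j)}\|_\gamma$ for every $j$.

Let $w(z)$ be $u(b-z)$ times a fixed compactly supported smooth cutoff that equals one for $|z|\le b-a+1$. Put $\nu_\zeta=-\mathcal Lw$. The first identity follows from $\mathcal Le^{\pm z/2}=0$. For $x\in J$, integration by parts and (5) give

$$
\int\nu_\zeta(z)(hV)(x+z)\,dz=\int w(y-x)\,\sigma(dy)=h(x)\zeta(x).
$$

The norm bound follows from the bounds on $u,u',u''$. ∎

We also need the auxiliary lemma of Wald and Wolfowitz [2], [12, Sec. 3.12]. For a single sensor with $f_0\neq f_1$ and unit price, and for any $a<b$, it provides $\mu_0,\mu_1>0$ whose Bayes continuation interval is $(a,b)$.

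**Theorem 2.** *Let $a<b$, and let $Z_1,\dots,Z_K$ be any closed sets with union $[a,b]$. Fix $\epsilon\in(0,1)$ and a smooth, strictly positive kernel $k$, such as that of a Gaussian mean shift.*

1. *For all sufficiently small $\lambda_\ell\ge0$, there are $\mu_0,\mu_1$ and smooth kernels $k_\ell$ with $|k_\ell/k-1|\le\epsilon$ for which the continuation interval is $(a,b)$ and the selection regions are exactly $Z_1,\dots,Z_K$.*
2. *The same holds for arbitrary $\lambda_\ell\ge0$ if each sensor may also erase its sample with a fixed probability.*
3. *Suppose that $x_0\in(a,b)$ and that the overlaps $Z_i\cap Z_j$, $i\ne j$, are Lebesgue-null and do not contain $x_0$. Then the prescribed test is the almost surely unique solution of (P1) for its matched specification.*

*Proof.* 1) Apply the Wald–Wolfowitz lemma to the single sensor $k$. Let $V$ be the resulting value function and $g$ its slack. Then $g=0$ on $[a,b]$, $g>0$ elsewhere, and $g\to1$ at infinity. In particular, $g\ge g_*>0$ outside $J$.

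Choose smooth $\zeta_\ell\ge0$ whose zeros in $[a,b]$ are exactly $Z_\ell$. This is possible for every closed set. For $\eta>0$, put

$$
k_\ell=k+\nu_{\eta\zeta_\ell-\lambda_\ell}.
$$

The perturbations have a fixed compact support, on which $k$ is bounded below. So for small $\eta$ and $\lambda_\ell$,

$$
|k_\ell/k-1|\le\min\{\epsilon,\ g_*/(2\sup\phi)\}.
$$

By Lemma 1, each $k_\ell$ is a kernel, and

$$
c_\ell+P_\ell V-V=g+\eta\zeta_\ell\quad\text{on }J.\tag{6}
$$

Outside $J$, (4) shows that the left side is at least $g_*/2$. It is therefore nonnegative everywhere and vanishes exactly on $Z_\ell$.

By (2), every procedure for the new network has risk at least $V(x_0)$. Now consider the test that samples a sensor $\ell$ with $x_t\in Z_\ell$ while $x_t\in(a,b)$, and stops otherwise. Each sample leaves $(a,b)$ with probability bounded below, so its mean duration is finite. It attains equality in (2). This holds for every initial state, so $V$ is the value function of the new network and the regions are as claimed.

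2) Start from the network of part 1 with unit prices and slacks $g_\ell$. Put $c_*=\max_\ell c_\ell$ and multiply $\mu_0,\mu_1,V$ by $c_*$. Let sensor $\ell$ return an uninformative symbol with probability $1-c_\ell/c_*$. Its slack at price $c_\ell$ is

$$
c_\ell+\frac{c_\ell}{c_*}(P_\ell-I)(c_*V)=c_\ell g_\ell,
$$

so the same verification applies.

3) By (3), any solution of (P1) is Bayes. By (2), it almost surely takes only actions with zero slack. Apart from a possible atom at $x_0$, each $x_t$ has a density. Hence $x_t$ almost surely avoids $a$, $b$ and the overlaps, and at every other state the Bayes action is unique. ∎

As an example, take a middle-thirds Cantor set in $[a,b]$ with $x_0$ in a gap. Assign the gaps of odd generation to sensor 1, those of even generation to sensor 2, and the Cantor set to both. This gives two smooth, nearly Gaussian sensors whose unique optimal rule has uncountably many switching points.

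### C. The Usage-Constrained Problem for a Fixed Network

In Theorem 2 the sensors are designed for the rule. We now fix the network and vary only the specification.

Let $D_1^\ell=\int zf_1^\ell$ and $D_0^\ell=-\int zf_0^\ell$ be the Kullback–Leibler divergences. Budgets can make the prices proportional to $D_1^\ell$, however different the sensors are. All sensors are then almost tied over most of the positive LLR range, and their far tails break the tie.

For $1\le r<\infty$, let $\mathcal N_r$ be the space of $K$-sensor networks $F$ with LLR densities and finite norm

$$
\|F\|_r=\sum_{\ell,i}\int(1+|z|^r)\,|f_i^\ell(z)|\,dz.
$$

Let $\mathcal N_\infty$ be the space of networks whose LLR densities are Schwartz functions, with the Schwartz topology. Each $\mathcal N_r$ is a closed subset of a Fréchet space, so Baire's theorem applies. A property is *generic* if it holds on a dense $G_\delta$ set.

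The *usage profile* of a procedure at scale $B$ consists of the measures

$$
\rho_\ell(E)=\frac{D_1^\ell}{B}\,\mathbb E_1\#\{t<\mathsf T:\ \delta_{t+1}=\ell,\ x_t/B\in E\}.
$$

It records where each sensor supplies its information under $\mathcal H_1$.

Call a network a *reference network* if, for some $R\ge2$, all its kernels are smooth, positive on $(-R,R)$ and zero elsewhere. Reference networks are dense in every $\mathcal N_r$. To see this, first mix each sensor with a small amount of a Gaussian sensor. Then smooth it if necessary, apply a wide cutoff, and restore the two normalizations with small multiples of two fixed bumps.

For a reference network $F^0$ and large $B$, consider the Bayes problem with

$$
\mu_0=\mu_1=e^B,\qquad c_\ell=\kappa_1D_1^\ell,\qquad \kappa_1=1/\min_jD_1^j,\tag{7}
$$

and put $\kappa_0=\min_\ell c_\ell/D_0^\ell$. One sensor has price one, and we leave it out of $\Omega$. Constants below do not depend on $B$.

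**Lemma 2.** *For a reference network with the parameters (7), the following hold uniformly in $x$ as $B\to\infty$.*

1. *$V=O(B)$. Moreover, $V(x)=\kappa_1(B-x)^++O(1)$ for $x\ge\sqrt B$, and $V(x)=\kappa_0(B+x)^++O(1)$ for $x\le-\sqrt B$.*
2. *There is $\gamma>0$ such that $g_\ell(x)=O(e^{-\gamma\sqrt B})$ on $[\sqrt B,B-\sqrt B]$ for every $\ell$.*

*Proof.* See Appendix. ∎

**Lemma 3.** *Let $\|F_B-F^0\|_1\to0$ as $B\to\infty$, and keep the parameters (7) of $F^0$. Consider procedures for $F_B$ that have risk $O(B)$ and take $o(B)$ expected samples from states with $|x|\ge B+1$. Then:*

1. *$x_{\mathsf T}/B\to1$ in $\mathbb P_1$-probability, and $\sum_\ell\rho_\ell$ converges weakly to Lebesgue measure on $[0,1]$.*
2. *For each $\epsilon>0$, at most $C\epsilon B+o(B)$ expected samples are taken from $\{x\le\epsilon B\}$ under $\mathcal H_1$, and from $\{x\ge-\epsilon B\}$ under $\mathcal H_0$.*

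*Proof.* See Appendix. ∎

Define the tolerances

$$
\Gamma_r(\Lambda)=\Lambda^{2-r}/\log\Lambda\quad(r<\infty),\qquad \Gamma_\infty(\Lambda)=\exp(-\Lambda^{1/3}).
$$

**Theorem 3.** *Let $K\ge2$ and $1\le r\le\infty$. A generic network in $\mathcal N_r$ has the following property. For every measurable partition $S_1,\dots,S_K$ of $[0,1]$, there is a sequence of specifications of (P1), each with one free sensor and an attained optimum, such that $\alpha_n,\beta_n\to0$ and the following holds with $\Lambda_n=\log(1/\alpha_n)$. For any feasible procedures whose expected sample sizes are within $\Gamma_r(\Lambda_n)$ of the optimum, each profile $\rho_\ell$ at scale $\Lambda_n$ converges weakly to Lebesgue measure restricted to $S_\ell$.*

*Proof.* Fix a reference network $F^0$ and nonnegative $\chi_1,\dots,\chi_K\in C_c^\infty(0,1)$ such that the sets $O_\ell=\{\chi_\ell>0\}$ are disjoint. In Steps 1–3, the function $V$, the slacks $g_\ell$ and the parameters (7) belong to $F^0$. Set

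$$
\eta=B^{1-r}/\sqrt{\log B}\quad(r<\infty),\qquad \eta=\exp(-B^{1/4})\quad(r=\infty).
$$

In both cases $\eta\to0$ and $e^{-\gamma\sqrt B}=o(\eta)$.

*Step 1: Writing the pattern into the tails.* Choose $q\in C_c^\infty(0,1)$ large enough that

$$
q_\ell(u)=q(u)-\chi_\ell''(1-u)\ge0\quad\text{for all }\ell.
$$

Put $H(y)=\int q(u)\min\{u,(1-y)^+\}du$. Integration by parts gives

$$
\int q_\ell(u)\min\{u,(1-y)^+\}\,du=H(y)+\chi_\ell(y).\tag{8}
$$

Define

$$
\nu_\ell(z)=\frac{D_1^\ell}{\kappa_1B^2}\,q_\ell(z/B)+\omega_\ell(z).
$$

Here $\omega_\ell$ is a combination of two fixed smooth bumps in $[-1,1]$, chosen so that $\int\nu_\ell=\int e^{-z}\nu_\ell=0$. Its coefficients are $O(1/B)$.

Let $\tilde F_B$ have densities $f_1^\ell+\eta\nu_\ell$ and $f_0^\ell+\eta e^{-z}\nu_\ell$. This is a valid network for large $B$. It tends to $F^0$ in $\mathcal N_r$, because the distance is $O(\eta B^{r-1})$ when $r<\infty$, and each Schwartz seminorm of the difference is $\eta B^{O(1)}$.

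From now on, let $F_B\in\mathcal N_r$ be any network with

$$
\|F_B-\tilde F_B\|_1<\eta/B^2.\tag{9}
$$

*Step 2: Expanding the risk.* Put $e_\ell=\eta^{-1}(P_\ell^{F^0}-P_\ell^{F_B})V$. By (4), (9) and $V=O(B)$,

$$
e_\ell(x)=\int\nu_\ell(z)\big[p(x)+(1-p(x))e^{-z}\big]\big(V(x)-V(x+z)\big)\,dz+O(1/B).
$$

Since $\int|\nu_\ell|=O(1/B)$, we have $|e_\ell|\le C$ everywhere. For fixed $\epsilon>0$, Lemma 2 and (8) give the uniform estimates

$$
e_\ell(x)=\begin{cases}D_1^\ell\,(H+\chi_\ell)(x/B)+o(1),&x\ge\epsilon B,\\ o(1),&x\le-\epsilon B.\end{cases}\tag{10}
$$

In both ranges $\omega_\ell$ contributes $O(1/B)$. In the second range, the square bracket is exponentially small on the support of $q_\ell(\cdot/B)$.

Now apply (2) in the network $F_B$, with $v=V$:

$$
\mathcal R\ge V(x_0)+\mathbb E\Big[\sum_{t<\mathsf T}(g_{\delta_{t+1}}-\eta e_{\delta_{t+1}})(x_t)+(\phi-V)(x_{\mathsf T})\Big].\tag{11}
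$$

For procedures covered by Lemma 3, we use (10) and then let $\epsilon\to0$ to obtain

$$
\frac1B\,\mathbb E\sum_{t<\mathsf T}e_{\delta_{t+1}}(x_t)=\pi_1\Big(\int_0^1H+\sum_\ell\int\chi_\ell\,d\rho_\ell\Big)+o(1).\tag{12}
$$

*Step 3: Near-optimal procedures follow the pattern.* Consider the test that uses sensor $\ell$ when $x_t/B\in O_\ell$, and otherwise acts as a Bayes rule for $F^0$. Its terminal slack is zero. By Lemma 2, the slack $g$ of each of its samples is $o(\eta)$.

Optional stopping at $\mathsf T\wedge n$ gives $\mathbb E(\mathsf T\wedge n)\le V(x_0)+C\eta\,\mathbb E(\mathsf T\wedge n)$. So its mean duration and its risk are $O(B)$. It samples only where $|x|<B$, since $\phi<1$ elsewhere. Hence Lemma 3 applies. With $\chi=\sum_\ell\chi_\ell$, equality in (11) together with (12) shows that its risk is

$$
V(x_0)-\eta B\pi_1\Big(\int_0^1H+\int_0^1\chi+o(1)\Big).\tag{13}
$$

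Now take any procedures whose risk is within $o(\eta B)$ of the minimum for $F_B$. Their risk is at most (13) plus $o(\eta B)$, so their mean duration is $O(B)$. By (11),

$$
\mathbb E\sum_{t<\mathsf T}g_{\delta_{t+1}}(x_t)=O(\eta B)=o(B).
$$

For $|x|\ge B+1$ we have $g_\ell\ge1-\phi\ge1/2$, so Lemma 3 applies to these procedures too. Comparing (11) and (12) with (13) gives

$$
\liminf\ \sum_\ell\int\chi_\ell\,d\rho_\ell\ \ge\ \int_0^1\chi.
$$

Let $(\bar\rho_\ell)$ be any weak limit point of the profiles. Its sum is Lebesgue measure on $[0,1]$, so $\sum_\ell\int(\chi-\chi_\ell)\,d\bar\rho_\ell\le0$. Every integrand is nonnegative, and therefore

$$
\bar\rho_\ell\text{ equals Lebesgue measure on }O_\ell\text{ and vanishes on }O_j\text{ for }j\ne\ell.\tag{14}
$$

Next take the matched specification of a Bayes procedure for $F_B$. Its risk is $O(B)$, so $\alpha,\beta=O(Be^{-B})$. By a change of measure and Lemma 3, for every $\epsilon>0$ and large $B$,

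$$
\alpha=\mathbb E_1\big[e^{x_0-x_{\mathsf T}};\ \hat H=1\big]\ge\tfrac12e^{-(1+\epsilon)B}.
$$

Thus $\Lambda=\log(1/\alpha)\sim B$, and $\Gamma_r(\Lambda)=o(\eta B)$. By (3), conclusion (14) applies to all feasible procedures within $\Gamma_r(\Lambda)$ of the optimum. Replacing the scale $B$ by $\Lambda$ does not change the limit points.

*Step 4: The category argument.* Measure the distance between profiles by the sum of the bounded-Lipschitz distances of their components. Fix $n\ge1$ and a partition $S$ of $[0,1]$ whose parts are finite unions of intervals with rational endpoints.

Call a network *$(S,n)$-good* if it has a matched specification, with one free sensor and $\alpha,\beta<1/(n+2)$, that satisfies the following condition. Every feasible procedure within $\Gamma_r(\Lambda)$ of the optimum has a profile within $1/n$ of $(\mathrm{Leb}|_{S_\ell})_\ell$.

Choose the $\chi_\ell$ so that $O_\ell\subset S_\ell$ and $\bigcup_\ell O_\ell$ has measure greater than $1-1/(4n)$. Every limit point in (14) is then within $1/(2n)$ of the target. It follows that, for all large $B$, every network in the open set (9) is $(S,n)$-good. Otherwise a sequence of bad networks and procedures would contradict Step 3.

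Since $\tilde F_B\to F^0$ and reference networks are dense, the $(S,n)$-good networks contain a dense open set. Intersect these sets over the countably many pairs $(S,n)$. Every measurable partition is a limit in measure of partitions $S$ of the above form, so a diagonal choice of specifications completes the proof. ∎

The usage constraints are essential here. Without them, and with finite variances and $\log\alpha\asymp\log\beta$, first-order optimality [3] forces all but a vanishing fraction of the samples under $\mathcal H_1$ onto a sensor with the largest $D_1^\ell$.

Theorem 3 is a category statement, so it makes no claim about a particular family such as Gaussian or exponential sensors. Its tolerance grows without bound when $r<2$, but tends to zero when $r\ge2$.

## IV. The Cost of Selection Functions with Few Intervals

An *$m$-interval test* selects its sensor by a fixed function of $x_t$ that is constant on each of $m$ intervals partitioning the line. Its stopping rule and decision are arbitrary.

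**Proposition 1.** *Fix $a<x_0<b$, $k$ and $\epsilon$ as in Theorem 2. There is $c>0$ such that, for every $m\ge1$, some two-sensor network of that theorem forces $\mathcal R-V(x_0)\ge c/m^2$ for all $m$-interval tests. For its matched specification, every feasible $m$-interval test therefore needs at least $c/m^2$ extra samples on average.*

*Conversely, every network has an $m$-interval test with $\mathcal R-V(x_0)\le C/m^2$, where $C$ depends only on $K,\mu_0,\mu_1$.*

*Proof.* Let $\zeta\ge0$ be smooth and 1-periodic, with zero set $[0,1/2]+\mathbb Z$. In the proof of Theorem 2, take unit prices and

$$
\zeta_1(x)=n^{-2}\zeta(nx),\qquad \zeta_2(x)=n^{-2}\zeta(nx+1/2).
$$

Their $C^2$ norms are bounded in $n$, so $\eta$ can be chosen independently of $n$.

Let $J'$ be the middle third of $[a,b]$ and put $n=\lceil(2m+2)/|J'|\rceil$. Then $J'$ contains at least $2m$ full periods, and the selection function is constant on at least $m$ of them. By (6), the slack of the selected sensor integrates to $\eta n^{-3}\int_0^1\zeta$ over each such period.

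On $J'$, both $\phi-V$ and the density of $x_1$ are bounded below independently of $n$. So the term at time one in (2) is at least a constant times $mn^{-3}$, whether the test stops or continues there. Stopping at time zero costs the constant $(\phi-V)(x_0)>0$. This proves the lower bound, and (3) transfers it to (P1).

For the converse, each $Q_\ell$ is concave in $p$ with slopes in $[-\mu_0,\mu_1]$. Cut $[0,1]$ into $O(Kn)$ pieces of length at most $1/n$, inside each of which every slope varies by at most $(\mu_0+\mu_1)/n$. The chords approximate the $Q_\ell$ within $\xi=(\mu_0+\mu_1)/n^2$.

Selecting the lowest chord uses $O(K^2n)$ intervals and has slack at most $\xi$ on the continuation interval. With the Bayes stopping rule, optional stopping gives $\mathcal R\le V(x_0)/(1-\xi)$ when $\xi<1$. Since $V\le\sup\phi$, this proves the bound for large $m$. Stopping immediately handles the remaining $m$. ∎

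As the errors vanish, the loss can be much larger.

**Corollary 1.** *Let $K\ge2$ and $1\le r\le\infty$. For a generic network in $\mathcal N_r$ and every $m$, there is a sequence of specifications with $\alpha,\beta\to0$ along which every feasible $m$-interval test exceeds the optimal expected sample size by more than $\Gamma_r(\log(1/\alpha))$. For $r<2$ this excess is at least*

$$
\frac{(\log(1/\alpha))^{2-r}}{\log\log(1/\alpha)}\ \longrightarrow\ \infty.
$$

*Proof.* Apply Theorem 3 to $m+1$ equal intervals assigned alternately to sensors 1 and 2. Suppose that $m$-interval tests met the tolerance infinitely often. Along a subsequence, their labels would be constant and their rescaled breakpoints would converge in $[-\infty,\infty]$. Their limiting profile would then change sensor at most $m-1$ times, which contradicts Theorem 3. ∎

## V. Conclusions

The infinite-horizon description of the selection regions in [1] cannot be sharpened, even for smooth and nearly Gaussian sensors. With usage constraints, a single generic network already exhibits every limiting pattern on the positive LLR range. A guarantee of few selection intervals must therefore rest on assumptions beyond smoothness and finite moments. The finite-horizon description can be sharpened, as Theorem 1 shows, although we have not characterized all sequences of selection functions that can occur.

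## Appendix

**Proof of Lemma 2.** Define

$$
\Psi(x)=\kappa_1p(x)(B-x)+\kappa_0(1-p(x))(B+x).
$$

For any function $u$, we have $P_\ell(pu)(x)=p(x)\int f_1^\ell(z)u(x+z)dz$, and likewise for $1-p$ and $f_0^\ell$. Hence

$$
c_\ell+P_\ell\Psi-\Psi=(1-p)\,d_\ell,\qquad d_\ell=c_\ell-\kappa_0D_0^\ell\ge0,\tag{15}
$$

and $d_\ell=0$ for at least one sensor.

1) For $x\ge0$,

$$
\phi-\Psi=p(x)\big[e^{B-x}-\kappa_1(B-x)-\kappa_0e^{-x}(B+x)\big].
$$

For large $B$, the quantity $\kappa_0e^{-x}(B+x)$ is at most $e^{B-x}/2$ when $x\le2B$, and it is bounded when $x>2B$. Since $e^u/2-\kappa_1u$ is bounded below, $\phi-\Psi\ge-C$. The case $x\le0$ is symmetric. Then (2) with $v=\Psi$ gives $V\ge\Psi-C$.

For the reverse bound, start in $[-B,B]$ and sample a sensor with $d_\ell=0$ until $|x_t|\ge B$. The overshoot is at most $R$, so $(\phi-\Psi)(x_{\mathsf T})\le C$, and (2) gives $V\le\Psi+C$. Thus

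$$
Y:=V-\Psi=O(1)\quad\text{on }[-B,B].
$$

Outside this interval $0\le V\le\phi<1$. Part 1 follows.

2) We use a Doeblin contraction. Fix $x^*\in[\sqrt B,B-\sqrt B]$ and define

$$
J_j=[x^*-2Rj,\ x^*+2Rj],\qquad 1\le j\le N=\lfloor\sqrt B/(4R)\rfloor.
$$

These intervals lie in $[\sqrt B/2,B-\sqrt B/2]$. There $\phi\ge e^{\sqrt B/2}/2>V$ for large $B$, so the Bayes rule continues.

For $j<N$, write $J_j=[u,v]$ and start the Bayes rule at any $x\in J_j$. Run it until the state lies outside $(u-1,v)$. If it exits on the right, take one more sample. Call the resulting time $\tau$. Then $x_\tau\in J_{j+1}$, and $\mathbb E\tau\le V(x)=O(B)$.

Under $\mathcal H_1$, $e^{-x_t}$ is a martingale, so a left exit has probability at most $e^{-1}$. Since $p(x)\ge1/2$, a right exit has unconditional probability at least $1/4$. It lands in $[v,v+R]$, within $(R+1)/2<R$ of every point of the unit interval centered at $v+R/2$. All the densities are bounded below for $|z|\le(R+1)/2$. Hence the law of $x_\tau$ dominates $\theta$ times Lebesgue measure on that unit interval, where $\theta>0$ does not depend on $B,x^*,j,x$.

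By (1) and (15),

$$
Y(x)=\mathbb EY(x_\tau)+\mathbb E\sum_{t<\tau}(1-p(x_t))\,d_{\delta_{t+1}}=\mathbb EY(x_\tau)+O(Be^{-\sqrt B/2}).
$$

Comparing two starting points in $J_j$ gives

$$
\operatorname{osc}_{J_j}Y\le(1-\theta)\operatorname{osc}_{J_{j+1}}Y+O(Be^{-\sqrt B/2}).
$$

Iterating from $\operatorname{osc}_{J_N}Y=O(1)$ yields $\operatorname{osc}_{J_1}Y=O(e^{-\gamma\sqrt B})$ for some $\gamma\in(0,1/2)$. Finally, $g_\ell=(1-p)d_\ell+P_\ell Y-Y$, and one step from $x^*$ stays in $J_1$. ∎

**Proof of Lemma 3.** Let $G$ be smooth with $G'$ compactly supported. Under $\mathcal H_1$, a sample from sensor $\ell$ changes $B\,G(x_t/B)$ in conditional mean by

$$
D_1^\ell\,G'(x_t/B)+O(1/B)+O(\|F_B-F^0\|_1),
$$

uniformly in $x_t$. The first error comes from Taylor's formula under $F^0$, and the second from the Lipschitz bound on $G$. The risk bound gives $\mathbb E_1\mathsf T=O(B)$, so optional stopping yields

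$$
\sum_\ell\int G'\,d\rho_\ell=\mathbb E_1G(x_{\mathsf T}/B)-G(0)+o(1).\tag{16}
$$

Fix $\epsilon\in(0,1)$. We show that each of three events has vanishing $\mathbb P_1$-probability.

- For $\{|x_{\mathsf T}|\le(1-\epsilon)B\}$, note that $\phi\ge e^{\epsilon B}/2$ there, while $\mathbb E\phi(x_{\mathsf T})\le\mathcal R=O(B)$.
- For $\{x_{\mathsf T}\le-(1-\epsilon)B\}$, use $\mathbb E_1e^{-x_{\mathsf T}}\le e^{-x_0}$.
- For $\{x_{\mathsf T}\ge(1+\epsilon)B\}$, apply (16) to a nondecreasing $G$ that rises from 0 to 1 on $[1+\epsilon/2,1+\epsilon]$. The left side is $o(1)$ by hypothesis.

Hence $x_{\mathsf T}/B\to1$ in probability, and the right side of (16) tends to $\int_0^1G'$. The profiles have vanishing mass outside $[-2,2]$, so part 1 follows.

The divergences are bounded away from zero, so part 1 implies the bound under $\mathcal H_1$ in part 2. The same argument under $\mathcal H_0$, with weights $D_0^\ell$ and limit Lebesgue measure on $[-1,0]$, gives the other bound. ∎
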